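# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS FOR ARBITRARY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Moré proved that feasible iterates converging to a nondegenerate stationary point on a quasi-polyhedral face reach that face in finitely many steps exactly when their projected gradients tend to zero. This characterization is extended to every closed convex set in $R^n$. A nondegenerate stationary point is assigned a Lipschitz manifold $M$ and a nonnegative defect function. For bounded steps $\alpha_k\ge0$, feasible iterates converging to the point lie within $o(\alpha_k)$ of $M$ if and only if the projected gradient with step $\alpha_k$ tends to zero and the defect is $o(\alpha_k)$. The main result concerns objectives with a locally Lipschitz gradient: for almost every linear perturbation, the condition on the defect holds automatically at every local minimizer when $\alpha_k$ is the optimality gap. Nothing is assumed about the smoothness, curvature, or algebraic structure of the set. An example shows that the gap cannot in general be replaced by a prescribed smaller order of the gap, or by the squared distance to the solution. Finally, the finite form of the characterization holds for some topological manifold in the feasible set if and only if the stationary point is nondegenerate and a suitably chosen defect vanishes near it.

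**Key words.** projected gradient, active constraints, nondegeneracy, identifiable manifolds, generic properties, sections of convex functions

**AMS(MOS) subject classifications.** 65K05, 90C25, 90C30, 90C31, 52A20

**1. Introduction.** Let $\Omega\subset R^n$ be a nonempty closed convex set, let $f:R^n\to R$ be continuously differentiable, and suppose that an algorithm for the problem

$$\min\{f(x):x\in\Omega\}\tag{1.1}$$

produces feasible iterates $x_k$ that converge to a stationary point $x^*$. We ask when the iterates find the constraints that are active at $x^*$.

Burke and Moré [1988, Theorem 3.4] answered this question under two hypotheses, stated in terms of the normal cone $N(x^*)$. The first is the nondegeneracy condition of Dunn [1987],

$$-\nabla f(x^*)\in\operatorname{ri}(N(x^*)).\tag{1.2}$$

The second is that $x^*$ lies in the relative interior of a *quasi-polyhedral* face, that is, a face with affine hull $x^*+N(x^*)^\perp$. They proved that the iterates eventually stay in the relative interior of this face if and only if their projected gradients converge to zero. We give a characterization that contains theirs and does not need the second hypothesis. For almost every objective it needs neither.

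Let $P$ be the projection into $\Omega$ and let $T(x)$ be the tangent cone at $x\in\Omega$. Define the *projected gradient with step* $\alpha$ by

$$\nabla_\Omega^\alpha f(x)=\frac{P(x-\alpha\nabla f(x))-x}{\alpha}\quad(\alpha>0),\qquad \nabla^0_\Omega f(x)=P_{T(x)}[-\nabla f(x)].$$

Thus $\nabla_\Omega^0f$ is the projected gradient $\nabla_\Omega f$ of Calamai and Moré [1987]. For nonnegative sequences, $t_k=o(\alpha_k)$ means that $t_k\le\varepsilon_k\alpha_k$ for all large $k$, where $\varepsilon_k\to0$. We study the equivalence

$$\operatorname{dist}(x_k,M)=o(\alpha_k)\quad\Longleftrightarrow\quad\nabla^{\alpha_k}_\Omega f(x_k)\to0 .\tag{1.3}$$

If $\alpha_k\equiv0$ and $M$ is a face, this is the conclusion of Burke and Moré.

Our main result holds for every closed convex set and every objective with a locally Lipschitz gradient. After almost any linear perturbation of the objective, each local minimizer $x^*$ lies on a Lipschitz manifold $M$ of dimension $n-\dim N(x^*)$ for which (1.3) holds with $\alpha_k=f(x_k)-f(x^*)$. This is weaker than finite identification, and we prove that for general convex sets this order of accuracy is the best possible.

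The theorem of Burke and Moré has been extended in several ways, each requiring some structure of $\Omega$. Burke and Moré [1994] removed nondegeneracy for polyhedra, and Burke [1990] treated nonconvex constraints with independent gradients. Wright [1993] replaced faces by smooth identifiable surfaces. Hare and Lewis [2004] proved the equivalence for prox-regular sets that are partly smooth, in the sense of Lewis [2002], relative to a $C^2$ manifold. Drusvyatskiy and Lewis [2014] showed that for $C^2$ manifolds this structure, together with nondegeneracy, is also necessary for identification. Wu, Lee, and Xie [2026] obtain identification under $C^1$ partial smoothness, and Qin and Liang [2025] treat set-valued operators. We consider only convex sets, so the nonconvex results in this list are not contained in ours. Neither is the result for degenerate points of polyhedra.

The closest generic result is that of Bolte, Daniilidis, and Lewis [2011]. They proved that a compact semialgebraic convex set is partly smooth at the minimizer of almost every linear objective. This is false for general convex sets; only the quantitative form of the failure given in §6 is claimed as new. For general convex sets it is known that nondegeneracy is generic (Drusvyatskiy and Lewis [2011]). It is also known that the points with a $d$-dimensional normal cone lie on countably many $C^2$ manifolds of dimension $n-d$, apart from a set of zero $(n-d)$-dimensional measure (Alberti [1994], Menne and Santilli [2017]). Second order results of this kind do not settle our question, because the discarded set can contain the minimizers of a set of objectives of positive measure.

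In §2 we cut $\Omega$ into slices parallel to the span of $N(x^*)$. The slices yield $\dim N(x^*)$ constraint functions, which define $M$, and a defect $b$, which measures how far a slice is from having a vertex. The functions used there are the $\mathcal U$-Lagrangians of Lemaréchal, Oustry, and Sagastizábal [2000] for the indicator of $\Omega$, and their optimizers form the fast track of Mifflin and Sagastizábal [2002]. Surfaces described by differences of convex functions were used for singular sets by Zajíček [1979] and Alberti [1994].

In §3 we prove that, at every nondegenerate point and for bounded steps, the left side of (1.3) is equivalent to the right side together with $b(x_k)=o(\alpha_k)$. The defect vanishes on quasi-polyhedral faces and under partial smoothness. We then show that nondegeneracy and a vanishing defect are necessary for (1.3) with $\alpha_k\equiv0$, even if $M\subset\Omega$ is only assumed to be a topological manifold.

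The main result is proved in §4. Its proof rests on a covering lemma for the sections of an arbitrary convex function. The covering theorems of Caffarelli and Gutiérrez [1996] require a doubling condition, which is not available here. We adapt instead the argument of Ewald, Larman, and Rogers [1970] for overlapping Macbeath regions. Section 5 applies the main result to algorithms, and §6 contains the example that shows it is sharp.

**2. Slice geometry.** We use the basic facts of convex analysis in Rockafellar [1970]. Fix $x^*\in\Omega$ and set

$$V=\operatorname{span}N(x^*),\qquad U=V^\perp,\qquad d=\dim V.$$

Write $x-x^*=u(x)+w(x)$ with $u(x)\in U$ and $w(x)\in V$. The *slice* over $u\in U$ is $\Omega(u)=\{y\in\Omega:u(y)=u\}$.

A vector of $U$ that is normal to the convex set $u(\Omega)$ at the origin belongs to $N(x^*)\cap U=\{0\}$. Hence the origin is interior to $u(\Omega)$ in $U$. Choose $r>0$ so that the closed ball of radius $r$ in $U$ lies in this interior, and let $W=\{x\in R^n:\|u(x)\|\le r\}$. For $v\in\operatorname{ri}(N(x^*))$ define

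$$\sigma_v(u)=\sup\{(v,y-x^*):y\in\Omega(u)\}.$$

LEMMA 2.1. *Let $v\in\operatorname{ri}(N(x^*))$. There is a $\kappa>0$ such that*

$$\kappa\|w(y)\|\le(v,x^*-y),\qquad y\in\Omega.\tag{2.1}$$

*For $\|u\|\le r$ the function $\sigma_v$ is concave, Lipschitz, and nonpositive, the supremum is attained, and $\sigma_v(0)=0$. If $u_k\to0$ and $y_k\in\Omega(u_k)$ attains $\sigma_v(u_k)$, then $y_k\to x^*$, and there are $p_k\in U$ with $p_k\to0$ and $v+p_k\in N(y_k)$.*

*Proof.* Choose $\kappa$ so that $v+\kappa e\in N(x^*)$ for every unit vector $e\in V$. Taking $e$ in the direction of $w(y)$ gives (2.1). It follows that $\sigma_v\le0=\sigma_v(0)$ and that the supremum over a nonempty slice is attained. The convexity of $\Omega$ makes $\sigma_v$ concave, so $\sigma_v$ is Lipschitz on compact subsets of the interior of $u(\Omega)$.

Since $\sigma_v(u_k)\to0$, inequality (2.1) shows that $y_k\to x^*$. Let $p_k\in U$ be a subgradient of $-\sigma_v$ at $u_k$. For $y\in\Omega$,

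$$(v,y-x^*)\le\sigma_v(u(y))\le(v,y_k-x^*)-(p_k,y-y_k),$$

and thus $v+p_k\in N(y_k)$. The sequence $\{p_k\}$ is bounded, and each limit point $p\in U$ satisfies $v+p\in N(x^*)\subset V$. Hence $p=0$. □

The proof also shows that zero is the only subgradient of $-\sigma_v$ at the origin, so $\nabla\sigma_v(0)=0$.

DEFINITION 2.2. Let $v^*$ be a nonzero vector in $\operatorname{ri}(N(x^*))$. A *frame* for $v^*$ is a basis $v_1,\dots,v_d$ of $V$ that lies in $\operatorname{ri}(N(x^*))$ and has sum $v^*$. Given a frame, define for $x\in W$

$$c_i(x)=\sigma_{v_i}(u(x))-(v_i,x-x^*),\qquad c_*(x)=\sigma_{v^*}(u(x))-(v^*,x-x^*).$$

The *defect* and the *active manifold* are

$$b(x)=\sum_{i=1}^dc_i(x)-c_*(x),\qquad M=\{x\in W:c_i(x)=0,\ 1\le i\le d\}.$$

Frames exist with each $v_i$ as close to $v^*/d$ as we wish. Take $v_i=v^*/d+\varepsilon e_i$, where $e_1,\dots,e_d$ are affinely independent vectors in $V$ that are orthogonal to $v^*$ and have sum zero.

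The functions $c_i$, $c_*$, and $b$ are Lipschitz on $W$, and $c_i,c_*\ge0$ on $\Omega\cap W$. A feasible point has $c_i(x)=0$ exactly when it maximizes $(v_i,\cdot)$ on its slice. The gradients $\nabla c_i(x^*)=-v_i$ are independent, so the $c_i$ play the part of nondegenerate active constraints, although $\Omega$ is not given by constraints.

The set $M$ is the graph of a Lipschitz mapping from a ball of $U$ into $V$ whose components are differences of convex functions. It is tangent to $U$ at $x^*$, but it need not lie in $\Omega$. We shall therefore also use the feasible set

$$M_0=\{x\in\Omega\cap W:c_*(x)=0\}.$$

The defect $b=\sum\sigma_{v_i}-\sigma_{v^*}$ depends only on $u(x)$. Evaluating it at a point of $M_0$ shows that $b\ge0$, with equality exactly when one point of the slice maximizes all the functions $(v_i,\cdot)$. From now on $C$ denotes a constant that does not depend on $x$ or $k$.

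LEMMA 2.3. *For $x\in\Omega\cap W$,*

$$c_*(x)+b(x)=\sum_{i=1}^d c_i(x)\le(v^*,x^*-x),\tag{2.2}$$

$$C^{-1}\operatorname{dist}(x,M)\le c_*(x)+b(x)\le C\operatorname{dist}(x,M),\tag{2.3}$$

$$C^{-1}c_*(x)\le\operatorname{dist}(x,M_0)\le C\,(c_*(x)+b(x)).\tag{2.4}$$

*Proof.* Inequality (2.2) holds because $\sigma_{v_i}\le0$. The right inequality in (2.3) and the left inequality in (2.4) hold because the functions $c_i$ and $c_*$ are Lipschitz.

If $y\in x+V$, then $(v_i,y-x)=c_i(x)-c_i(y)$. Since the $v_i$ form a basis of $V$,

$$\|y-x\|\le C\sum_{i=1}^d|c_i(x)-c_i(y)|.$$

Taking $y\in M$ completes the proof of (2.3). Taking $y\in M_0$, for which $\sum c_i(y)=b(x)$, completes the proof of (2.4). □

The last result of this section lifts a frame to nearby normal cones.

LEMMA 2.4. *Let $y_k\in\Omega$, and assume that $\operatorname{dist}(v,N(y_k))\to0$ for every $v\in N(x^*)$. Then for all large $k$ there are vectors $\nu_{k,i}\in N(y_k)$ with $P_V\nu_{k,i}=v_i$ for $1\le i\le d$.*

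*Proof.* Each $v_i$ is interior, relative to $V$, to a simplex with vertices in $N(x^*)$. These vertices are limits of points of the convex sets $P_VN(y_k)$. A simplex in $V$ with sufficiently close vertices still contains $v_i$. □

**3. Nondegeneracy and slices.** In this section $x^*$ is a stationary point of (1.1), so that $v^*=-\nabla f(x^*)$ lies in $N(x^*)$. The Moreau decomposition gives

$$\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),N(x)).$$

We begin with two properties of the projected gradient that hold for every step.

LEMMA 3.1. *Let $x\in\Omega$, $\alpha\ge0$, and $g=\nabla_\Omega^\alpha f(x)$. Then*

$$x+\alpha g\in\Omega,\qquad-\nabla f(x)-g\in N(x+\alpha g).\tag{3.1}$$

*If $y\in\Omega$, $\nu\in N(y)$, and $(\nu,y-x)\le\varepsilon\alpha$ for some $\varepsilon\ge0$, then*

$$\|g\|\le\|\nabla f(x)+\nu\|+\varepsilon^{1/2}.\tag{3.2}$$

*In particular, $\|\nabla_\Omega^\alpha f(x)\|\le\|\nabla_\Omega f(x)\|$.*

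*Proof.* The characterization of the projection for $\alpha>0$, and the Moreau decomposition for $\alpha=0$, yield (3.1) and the inequality $(-\nabla f(x)-g,g)\ge0$.

We claim that $(\nu,g)\le\varepsilon$. If $\alpha>0$, then $\alpha(\nu,g)\le(\nu,y-x)\le\varepsilon\alpha$ because $x+\alpha g\in\Omega$. If $\alpha=0$, then $x$ also maximizes $(\nu,\cdot)$ on $\Omega$, so $\nu\in N(x)$, while $g\in T(x)$. This proves the claim. Therefore

$$\|g\|^2\le(-\nabla f(x),g)\le\|\nabla f(x)+\nu\|\,\|g\|+\varepsilon,$$

which implies (3.2). For the last assertion take $y=x$ and $\varepsilon=0$. □

If $x^*$ is nondegenerate and $v^*=0$, then $N(x^*)$ is a subspace and $x^*\in\operatorname{ri}(\Omega)$. In this case no frame is needed, and we set $M=\operatorname{aff}(\Omega)$, $M_0=\Omega$, and $b=0$. Both sides of (1.3) then hold for every feasible sequence that converges to $x^*$, and the statements below about $M$ and $b$ are immediate. In the proofs we therefore assume that $v^*\ne0$ at nondegenerate points.

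Given a frame, choose $\delta>0$ so that

$$\|\nu-v^*\|\le\delta\quad\Longrightarrow\quad P_V\nu=\sum_{i=1}^d\lambda_iv_i\ \text{ with }\ \tfrac12\le\lambda_i\le\tfrac32.\tag{3.3}$$

LEMMA 3.2. *If $y\in\Omega\cap W$ and some $\nu\in N(y)$ satisfies $\|\nu-v^*\|\le\delta$, then $\sum c_i(y)\le3b(y)$.*

*Proof.* Let $y^*\in M_0$ lie in the slice of $y$. Since $y-y^*\in V$,

$$0\le(\nu,y-y^*)=\sum_{i=1}^d\lambda_i\,(c_i(y^*)-c_i(y)).$$

Hence $\sum c_i(y)\le3\sum c_i(y^*)=3b(y)$. □

These lemmas give a characterization that is valid on every closed convex set.

THEOREM 3.3. *Let $x^*$ be a nondegenerate stationary point of* (1.1), *and let $M$ and $b$ be defined by any frame. Assume that $\{x_k\}\subset\Omega$ converges to $x^*$ and that $\{\alpha_k\}$ is nonnegative and bounded. Then $\operatorname{dist}(x_k,M)=o(\alpha_k)$ if and only if*

$$\nabla_\Omega^{\alpha_k}f(x_k)\to0\qquad\text{and}\qquad b(x_k)=o(\alpha_k).$$

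*Proof.* Let $g_k=\nabla_\Omega^{\alpha_k}f(x_k)$, and assume that $g_k\to0$ and $b(x_k)=o(\alpha_k)$. By (3.1), the points $y_k=x_k+\alpha_kg_k$ converge to $x^*$ and have normals that converge to $v^*$. Lemma 3.2 and the Lipschitz continuity of $c_i$ and $b$ give, for large $k$,

$$\sum_{i=1}^dc_i(x_k)\le3b(x_k)+C\alpha_k\|g_k\|=o(\alpha_k).$$

Thus $\operatorname{dist}(x_k,M)=o(\alpha_k)$ by (2.2) and (2.3).

Conversely, if $\operatorname{dist}(x_k,M)=o(\alpha_k)$, then (2.3) shows that $b(x_k)$ and $c_*(x_k)$ are both $o(\alpha_k)$. Let $y_k\in M_0$ lie in the slice of $x_k$. Lemma 2.1 provides $p_k\in U$ with $p_k\to0$ and $\nu_k=v^*+p_k\in N(y_k)$. Since $y_k-x_k\in V$,

$$(\nu_k,y_k-x_k)=c_*(x_k)=o(\alpha_k).$$

Now (3.2) shows that $g_k\to0$. □

The second half of the proof derives $g_k\to0$ from $c_*(x_k)=o(\alpha_k)$ alone. Together with (2.3) and (2.4), this shows that *if* (1.3) *holds for a given pair of sequences, then it holds for that pair with $M_0$ in place of $M$*. Thus the manifold can always be exchanged for a subset of $\Omega$.

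We now recover the theorem of Burke and Moré, and its extension to partly smooth convex sets.

COROLLARY 3.4. *Let $x^*$ be a nondegenerate stationary point. Assume that $M'$ is either*

(a) *the relative interior of a quasi-polyhedral face, with $x^*\in M'$; or*

(b) *a $C^1$ manifold in $\Omega$ with tangent space $U$ at $x^*$, such that $\operatorname{dist}(v,N(y))\to0$ for each $v\in N(x^*)$ as $y\to x^*$ in $M'$.*

*Then, for every frame, $b=0$ and $M=M'$ near $x^*$. Hence, if $\{x_k\}\subset\Omega$ converges to $x^*$, then $x_k\in M'$ for all large $k$ if and only if $\nabla_\Omega f(x_k)\to0$.*

*Proof.* In case (a), $x^*+u\in\Omega$ for all small $u\in U$. Thus every $\sigma_v$ vanishes near the origin, so that $b=0$ and $M=x^*+U=M'$ near $x^*$.

In case (b), $M'$ is locally a graph over $U$. Lemma 2.4 shows that each $y\in M'$ near $x^*$ maximizes every $(v_i,\cdot)$ on its slice. Hence $y\in M$ and $b(y)=0$, and the two graphs agree near $x^*$.

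The last assertion is Theorem 3.3 with $\alpha_k\equiv0$. □

The next result determines exactly when the finite form of the characterization holds on a manifold. It assumes neither nondegeneracy nor any smoothness of the manifold.

We use the Vietoris–Begle theorem (Spanier [1966, Theorem 6.9.15]): a closed continuous surjection between paracompact Hausdorff spaces whose fibers are acyclic induces isomorphisms in Alexander cohomology. We denote this cohomology, with integer coefficients, by $H^*$.

THEOREM 3.5. *For a stationary point $x^*$ of* (1.1) *the following statements are equivalent.*

(i) *There is a topological manifold $M'\subset\Omega$, without boundary, such that every sequence $\{x_k\}\subset\Omega$ converging to $x^*$ lies in $M'$ for all large $k$ if and only if $\nabla_\Omega f(x_k)\to0$.*

(ii) *The point $x^*$ is nondegenerate, and $b=0$ near $x^*$ for some frame.*

*In this case $M'=M$ near $x^*$.*

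*Proof.* If (ii) holds, then $M=M_0\subset\Omega$ near $x^*$ by (2.2), and (i) follows from Theorem 3.3.

Assume (i). Along sequences converging to $x^*$, the condition $\nabla_\Omega f(x_k)\to0$ is equivalent to $\operatorname{dist}(v^*,N(x_k))\to0$. Hence there is an $\varepsilon_0>0$ such that

$$y\in\Omega,\quad\|y-x^*\|\le\varepsilon_0,\quad\operatorname{dist}(v^*,N(y))\le\varepsilon_0\quad\Longrightarrow\quad y\in M'.\tag{3.4}$$

Let $z^*=x^*+v^*$, and let $Q$ be any sufficiently small compact convex neighborhood of $z^*$. Then $X=P(Q)$ lies in $M'$ by (3.4). Moreover, $X$ is a neighborhood of $x^*$ in $M'$. Indeed, if $x_k\to x^*$ in $M'$, then there are $\nu_k\in N(x_k)$ with $\nu_k\to v^*$, and $x_k=P(x_k+\nu_k)$.

Let $L=x^*+N(x^*)=P^{-1}(x^*)$. The mappings $P:Q\to X$ and $P:Q\setminus L\to X\setminus\{x^*\}$ are closed surjections with compact convex fibers. The Vietoris–Begle theorem and the five lemma give

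$$H^*(Q,Q\setminus L)\cong H^*(X,X\setminus\{x^*\}).\tag{3.5}$$

By excision, the right side is nonzero in exactly one degree, the dimension of $M'$ at $x^*$.

Suppose that $x^*$ is degenerate, and choose $e\in\operatorname{ri}(N(x^*))$. Then $e\ne0$, because $N(x^*)$ is not a subspace. Also $z^*-\varepsilon e\notin L$ for $\varepsilon>0$, because otherwise $v^*\in\operatorname{ri}(N(x^*))$. Take

$$Q=z^*+D+[-\varepsilon,\varepsilon]e,$$

where $\varepsilon$ is small and $D$ is a closed ball about the origin in $e^\perp$, so small that the base $z^*-\varepsilon e+D$ misses $L$. Motion in the direction $-e$ preserves the complement of $L$, so $Q\setminus L$ deformation retracts onto this base. The left side of (3.5) then vanishes, which is a contradiction.

Hence $x^*$ is nondegenerate. If $Q$ is a small ball about $z^*$, then $Q\cap L=Q\cap(z^*+V)$, and (3.5) shows that $M'$ has dimension $n-d$ at $x^*$.

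For small $u\in U$, let $y(u)$ be the point of $\Omega(u)$ nearest to $z^*$, so that $y(0)=x^*$. The function $q(u)=\frac12\|y(u)-z^*\|^2$ is convex, and therefore continuous near the origin. The uniqueness of the nearest point then shows that $y(\cdot)$ is continuous.

If $p\in U$ is a subgradient of $q$ at $u$, then $y(u)$ minimizes $\frac12\|y-z^*\|^2-(p,y)$ on $\Omega$. Thus $z^*-y(u)+p\in N(y(u))$. As in Lemma 2.1, $p\to0$ when $u\to0$, so (3.4) gives $y(u)\in M'$ for small $u$. Since $y(\cdot)$ is injective and $\dim U=n-d$, invariance of domain shows that the points $y(u)$ fill a neighborhood of $x^*$ in $M'$.

Finally, choose a frame with $\|d\,v_i-v^*\|<\varepsilon_0$. For small $u$, Lemma 2.1 and (3.4) show that the maximizers of $(v_i,\cdot)$ on $\Omega(u)$ lie in $M'$ and are close to $x^*$. They therefore equal $y(u)$. Thus $c_i(y(u))=0$ for all $i$, so $y(u)\in M$ and $b(y(u))=0$. This proves (ii) and the last assertion. □

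**4. Generic objectives.** We now show that the defect is negligible for almost all objectives. For $x\in\Omega$ and $z\in R^n$ define

$$h(x;z)=\tfrac12\|x-z\|^2-\tfrac12\|P(z)-z\|^2=(z-P(z),P(z)-x)+\tfrac12\|x-P(z)\|^2.\tag{4.1}$$

Both terms on the right are nonnegative. If $z^*=x^*+v^*$ with $v^*\in N(x^*)$, we write

$$h(x)=h(x;z^*)=(v^*,x^*-x)+\tfrac12\|x-x^*\|^2.$$

At a nondegenerate point, Lemma 2.3 shows that $b(x)\le h(x)$ and $\operatorname{dist}(x,M)\le Ch(x)$ for every $x\in\Omega\cap W$. Thus $h$ is the coarsest scale at which (1.3) distinguishes one sequence from another. We need the estimate $b=o(h)$, and the first step is a covering lemma. Lebesgue outer measure is denoted by $|\cdot|$.

LEMMA 4.1. *Let $Q\subset R^n$ be a compact convex set with nonempty interior. Let $\{\psi_j\}$ be any family of continuous convex functions on $Q$, each with minimum value zero, any two of which differ by an affine function. Let the numbers $t_j>0$ be bounded, and let $0<\eta\le1$. If a measurable set $E$ contains every set $\{\psi_j\le\eta t_j\}$, then*

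$$\Big|\bigcup_j\{\psi_j\le t_j\}\Big|\le(98n^2/\eta)^n\,|E|.$$

*Proof.* Let $z_j$ minimize $\psi_j$, and let $S_j=\{\psi_j\le\eta t_j\}$. This is a compact convex set with nonempty interior, and convexity gives

$$\{\psi_j\le\lambda\eta t_j\}\subset z_j+\lambda(S_j-z_j),\qquad\lambda\ge1.\tag{4.2}$$

By John's theorem there are a point $\zeta_j$ and an ellipsoid $B_j$ centered at the origin with

$$\zeta_j+B_j\subset S_j\subset\zeta_j+nB_j.$$

Set $K_j=\zeta_j+\frac12B_j$. Group the indices according to the dyadic interval that contains $t_j$. Proceeding from the largest values of $t_j$ to the smallest, select in each group a maximal disjoint family of sets $K_j$ that miss the sets already selected. This yields a countable disjoint family $\{K_i:i\in I\}$ such that every $K_j$ meets some $K_i$ with $i\in I$ and $t_j\le2t_i$.

For such a pair, let $\bar z\in K_i\cap K_j$ and $y\in\frac12B_j$. Then $\bar z\pm y\in S_j$. Since $\psi_i-\psi_j$ is affine,

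$$\psi_i(\bar z+y)+\psi_i(\bar z-y)-2\psi_i(\bar z)=\psi_j(\bar z+y)+\psi_j(\bar z-y)-2\psi_j(\bar z)\le4\eta t_i.$$

Because $\psi_i\ge0$ and $\psi_i(\bar z)\le\eta t_i$, we obtain $\psi_i(\bar z\pm y)\le6\eta t_i$. Inclusion (4.2) now gives $2y\in6(S_i-S_i)\subset12nB_i$. Hence $B_j\subset12nB_i$.

A second application of (4.2) yields

$$\{\psi_j\le t_j\}\subset\bar z+(4n/\eta)B_j\subset\zeta_i+(49n^2/\eta)B_i.$$

The last set has measure $(98n^2/\eta)^n|K_i|$. The result follows because the sets $K_i$, $i\in I$, are disjoint subsets of $E$. □

The lemma applies to the functions $h(x;\cdot)$, because

$$h(x;z)=\max_{y\in\Omega}\{(y,z)-\tfrac12\|y\|^2\}-(x,z)+\tfrac12\|x\|^2$$

is a fixed convex function of $z$ plus an affine function.

LEMMA 4.2. *Let $Q$ be a closed ball and let $A\subset\Omega$ be compact. For almost every $z^*\in Q$ with $P(z^*)\in A$, the following holds. If $\{y_k\}\subset P(Q)$ converges to $P(z^*)$, then there are points $z_k\in Q$ with*

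$$P(z_k)\in A,\qquad h(y_k;z_k)=o(h(y_k;z^*)).$$

*Proof.* We may assume that the compact set $Q_A=Q\cap P^{-1}(A)$ is not empty. Let $h_A(y)=\min\{h(y;z):z\in Q_A\}$. For $0<\eta<1$, let $Z_\eta$ be the set of $z^*\in Q_A$ for which there are points $y\in P(Q)$, arbitrarily close to $P(z^*)$, with

$$h_A(y)>\eta\,h(y;z^*).\tag{4.3}$$

It suffices to prove that each $Z_\eta$ has measure zero, and then to take $\eta=1/2,1/3,\dots$.

Fix $\varepsilon>0$. For each $z^*\in Z_\eta$ choose $y$ satisfying (4.3) so that $t=h(y;z^*)<\varepsilon^2/8$. Note that $t\ge h_A(y)>0$. The function $\psi=h(y;\cdot)$ has minimum value zero on $Q$, because $y\in P(Q)$, and $z^*\in\{\psi\le t\}$.

If $z\in Q$ and $\psi(z)\le\eta t$, then $P(z)\notin A$ by (4.3). On the other hand, (4.1) gives

$$\|P(z)-P(z^*)\|\le\|P(z)-y\|+\|y-P(z^*)\|\le2(2t)^{1/2}<\varepsilon.$$

Thus $\{\psi\le\eta t\}$ is contained in

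$$E_\varepsilon=\{z\in Q:0<\operatorname{dist}(P(z),A)<\varepsilon\}.$$

Lemma 4.1 shows that $|Z_\eta|\le(98n^2/\eta)^n|E_\varepsilon|$. The sets $E_\varepsilon$ decrease to the empty set as $\varepsilon\to0$, so $|Z_\eta|=0$. □

We also need a theorem of Drusvyatskiy and Lewis [2011, Theorem 3.3]: for any extended-real-valued convex function on $R^n$, the union of the relative boundaries of its subdifferentials has measure zero.

THEOREM 4.3. *Let $\Omega\subset R^n$ be a nonempty closed convex set. For almost every $z^*\in R^n$, the point $x^*=P(z^*)$ and the vector $v^*=z^*-x^*$ satisfy $v^*\in\operatorname{ri}(N(x^*))$, and for every frame*

$$b(x)=o(h(x))\qquad\text{as }x\to x^*\text{ in }\Omega.$$

*Proof.* The first assertion follows from the quoted theorem, applied to the sum of $\frac12\|\cdot\|^2$ and the indicator of $\Omega$. The subdifferential of this function at $x\in\Omega$ is $x+N(x)$.

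Since $N$ has a closed graph, the functions $x\mapsto\operatorname{dist}(v,N(x))$ are lower semicontinuous on $\Omega$. The function $x\mapsto\dim N(x)$ is Borel measurable. Indeed, $\{\dim N\ge l\}$ is the union over $j$ of the closed sets on which $N(x)$ contains $l$ unit vectors with Gram determinant at least $1/j$.

Apply Lusin's theorem, for the image under $P$ of a Gaussian measure, to $\dim N$ and to the distance functions with rational $v$. We obtain compact sets $A_1,A_2,\dots$ in $\Omega$, on each of which all these functions are continuous, such that $P(z)\in\bigcup A_j$ for almost every $z$. The distance functions for all $v$ are then continuous on each $A_j$.

Discard the null sets of Lemma 4.2 for all pairs $(Q,A_j)$ in which $Q$ has rational center and radius. Fix a remaining point $z^*$ for which the first assertion holds and $x^*$ lies in one of these sets, say $A$. Fix a frame, and let $\delta$ satisfy (3.3). Choose a rational ball $Q$ that contains $z^*$ in its interior and has diameter less than $\delta/2$.

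Let $x_k\to x^*$ in $\Omega$, and let $y_k\in M_0$ lie in the slice of $x_k$. By Lemma 2.1, $y_k=P(y_k+v^*+p_k)$ with $y_k\to x^*$ and $p_k\to0$. Hence $y_k\in P(Q)$ for large $k$. Lemma 4.2 provides $z_k\in Q$ such that

$$y_k'=P(z_k)\in A,\qquad h(y_k;z_k)=o(h(y_k)).$$

By (4.1), $y_k'\to x^*$. For large $k$, therefore, the normal $\nu_k=z_k-y_k'\in N(y_k')$ satisfies $\|\nu_k-v^*\|\le\delta$.

The continuity properties of $A$ show that, for large $k$, $\dim N(y_k')=d$ and Lemma 2.4 applies. It gives $\nu_{k,i}\in N(y_k')$ with $P_V\nu_{k,i}=v_i$. These $d$ vectors are independent, so they span the same subspace as $N(y_k')$. Thus $\nu_k=\sum\lambda_i\nu_{k,i}$, and (3.3) shows that $\lambda_i\ge\frac12$.

For every $y$ in the slice of $y_k$,

$$(v_i,y-y_k)=(\nu_{k,i},y-y_k)\le(\nu_{k,i},y_k'-y_k).$$

Hence $c_i(y_k)\le(\nu_{k,i},y_k'-y_k)$. Since $c_*(y_k)=0$, we conclude that

$$b(x_k)=\sum_{i=1}^dc_i(y_k)\le2\sum_{i=1}^d\lambda_ic_i(y_k)\le2(\nu_k,y_k'-y_k)\le2h(y_k;z_k)=o(h(y_k)).$$

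It remains to compare $h(y_k)$ with $h(x_k)$. We have $(v^*,x^*-y_k)\le(v^*,x^*-x_k)$ and $\|u(y_k)\|\le\|x_k-x^*\|$. Since $w(y_k)\to0$, inequality (2.1) gives $\frac12\|w(y_k)\|^2\le(v^*,x^*-y_k)$ for large $k$. Hence $h(y_k)\le2h(x_k)$ for large $k$. □

The main result follows by combining Theorems 3.3 and 4.3.

THEOREM 4.4. *Let $\Omega\subset R^n$ be a nonempty closed convex set, and let $f_0:R^n\to R$ have a locally Lipschitz gradient. For almost every $a\in R^n$, the objective $f(x)=f_0(x)-(a,x)$ has the following properties.*

(a) *Every stationary point $x^*$ of* (1.1) *is nondegenerate.*

(b) *Let $M$ be the active manifold at such a point for any frame, and let $\{x_k\}\subset\Omega$ converge to $x^*$. If $\{\alpha_k\}$ is bounded and $\alpha_k\ge\theta h(x_k)$ for some $\theta>0$, then*

$$\operatorname{dist}(x_k,M)=o(\alpha_k)\quad\text{if and only if}\quad\nabla_\Omega^{\alpha_k}f(x_k)\to0.$$

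(c) *If $x^*$ is a local minimizer, then $C^{-1}h(x)\le f(x)-f(x^*)\le Ch(x)$ for feasible $x$ near $x^*$. In particular,* (b) *holds with $\alpha_k=f(x_k)-f(x^*)$ for large $k$.*

*Proof.* If $x^*$ is stationary and $z^*=x^*-\nabla f(x^*)$, then $x^*=P(z^*)$ and

$$a=z^*-P(z^*)+\nabla f_0(P(z^*)).$$

The right side is a locally Lipschitz function of $z^*$, so it maps the exceptional set of Theorem 4.3 to a null set. For $a$ outside this null set, (a) holds and $b(x_k)=o(h(x_k))=o(\alpha_k)$. Theorem 3.3 now gives (b).

For (c) we use a standard consequence of Alexandrov's theorem. For each closed rational ball $D$ that meets $\Omega$, the function

$$F_D(a)=\max\{(a,x)-f_0(x):x\in\Omega\cap D\}$$

is finite and convex, and so has a second order expansion at almost every $a$. Discard these countably many null sets.

A local minimizer $x^*$ attains $F_D(a)$ for some $D$ that contains $x^*$ in its interior. Then $x^*=\nabla F_D(a)$, and there is a $K>0$ such that

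$$F_D(a+e)\le F_D(a)+(e,x^*)+K\|e\|^2$$

for all small $e$. For $x\in\Omega\cap D$ this gives $f(x)-f(x^*)\ge(e,x-x^*)-K\|e\|^2$. Taking $e=(x-x^*)/(2K)$, we obtain

$$f(x)-f(x^*)\ge\|x-x^*\|^2/(4K)$$

for feasible $x$ near $x^*$. We also have $h(x)\ge\frac12\|x-x^*\|^2$, and the Lipschitz continuity of $\nabla f$ gives

$$|f(x)-f(x^*)-h(x)|\le C\|x-x^*\|^2.$$

These three inequalities imply (c). □

**5. Algorithms.** By Lemma 3.1, an algorithm that drives $\nabla_\Omega f$ to zero also drives $\nabla_\Omega^{\alpha_k}f$ to zero, whatever the steps $\alpha_k$. Theorem 4.4 therefore has the following consequence.

COROLLARY 5.1. *Let $\Omega$ and $f$ be as in Theorem* 4.4, *with $a$ outside the exceptional null set. If $\{x_k\}\subset\Omega$ converges to a local minimizer $x^*$ and $\nabla_\Omega f(x_k)\to0$, then*

$$\operatorname{dist}(x_k,M)=o(f(x_k)-f(x^*)).$$

*If $\hat x_k$ is a point of $M$ nearest to $x_k$, then $f(\hat x_k)-f(x^*)=(1+o(1))(f(x_k)-f(x^*))$.*

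*Proof.* The first assertion follows from parts (b) and (c) of Theorem 4.4. The second follows because $f$ is locally Lipschitz. □

Thus the error of the algorithm is asymptotically the error of a sequence on $M$. This is not a consequence of convergence alone. If $\Omega=[0,\infty)$ and $f(x)=x$, then $\operatorname{dist}(x_k,M)=f(x_k)-f(x^*)$ for every interior iterate.

The corollary applies to the sequential quadratic programming method with unit steps. Suppose that $x_{k+1}$ is a stationary point of the subproblem

$$\min\{(\nabla f(x_k),x-x_k)+\tfrac12(x-x_k,B_k(x-x_k)):x\in\Omega\},$$

where the symmetric matrices $B_k$ are bounded. As Burke and Moré [1988, Theorem 4.1] observed,

$$\|\nabla_\Omega f(x_{k+1})\|\le\|\nabla f(x_{k+1})-\nabla f(x_k)-B_k(x_{k+1}-x_k)\|.$$

The right side tends to zero whenever $\{x_k\}$ converges. The choice $B_k=t_k^{-1}I$ gives the gradient projection method with steps $t_k$ bounded away from zero.

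**6. Limits of identification.** We finish by showing that Theorem 4.4 cannot be improved for general convex sets. The example places smoothed creases in the gaps of a thin Cantor set. Its local model is the function $(t^2+s^4)^{1/2}$, which has no minimal identifiable set at the origin; see Lewis and Tian [2022, §2].

THEOREM 6.1. *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)=o(t)$ as $t\to0$. There are a closed convex set $\Omega\subset R^3$ and a set of positive measure of vectors $a$, with $\|a\|<1$, for which $f(x)=-(a,x)$ has a nondegenerate minimizer $x^*$ on $\Omega$ with the following property. Let $\alpha:\Omega\to[0,\infty)$ satisfy*

$$\alpha(x)\le\omega(\|x-x^*\|)$$

*near $x^*$. Then there is no set $M'\subset\Omega$ such that* (1.3), *with $M'$ in place of $M$ and $\alpha_k=\alpha(x_k)$, holds for all feasible sequences that converge to $x^*$.*

*Proof.* Let $\ell_0=1$, and for $j\ge1$ choose $0<\ell_j\le\ell_{j-1}/5$ so that

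$$\omega(j\ell_j)\le4^{-j}\ell_j/j.\tag{6.1}$$

Starting from $[0,1]$, replace each interval of stage $j$ by its two closed end subintervals of length $\ell_{j+1}$. Let $\Gamma$ be the resulting Cantor set, and let $\mu$ be the probability measure on $\Gamma$ that gives mass $2^{-j}$ to each interval of stage $j$.

Choose a $C^2$ function $\beta\ge0$ with support in $[-\frac14,\frac14]$ and $\beta(0)=1$. Set

$$\rho(s)=\sum_{j\ge0}\sum_m4^{-j}\ell_j\,\beta\Big(\frac{s-m}{\ell_j}\Big),$$

where $m$ ranges over the midpoints of the $2^j$ intervals of stage $j$. The supports of the terms are disjoint from each other and from $\Gamma$. The derivatives of the terms of stage $j$ are $O(4^{-j})$, so $\rho$ is $C^1$ and $\rho=\rho'=0$ on $\Gamma$. Since $\sum2^j4^{-j}<\infty$, the derivative $\rho'$ is absolutely continuous.

Let $G$ be a $C^1$ function with

$$G'(s)=\mu((-\infty,s])+\int_{-\infty}^s|\rho''|.$$

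Then $G+\theta\rho$ is convex for $|\theta|\le1$. Hence

$$\Phi(s,t)=G(s)+(\rho(s)^2+t^2)^{1/2}=\max_{\theta_1^2+\theta_2^2\le1}\{G(s)+\theta_1\rho(s)+\theta_2t\}$$

is convex. Let $\Omega$ be the epigraph of $\Phi$.

Write $\chi(\tau)=\tau(1+\tau^2)^{-1/2}$, and consider the vectors

$$a=\lambda\,(G'(s^*),\chi(\tau^*),-1),\qquad s^*\in\Gamma,\quad\tau^*\in R,\quad\lambda>0,\quad\|a\|<1.$$

Since $G'$ is continuous and nondecreasing, the Lebesgue measure of $G'(\Gamma)$ equals the Stieltjes measure of $\Gamma$, which is at least $\mu(\Gamma)=1$. These vectors therefore form a set of positive measure. The subdifferential of $\Phi$ at $(s^*,0)$ is $\{G'(s^*)\}\times[-1,1]$. Thus $x^*=(s^*,0,G(s^*))$ is a nondegenerate minimizer of $f$.

Let $s_j$ be the midpoint of the interval of stage $j$ that contains $s^*$. Set $\rho_j=\rho(s_j)=4^{-j}\ell_j$ and

$$x_j(\tau)=(s_j,\rho_j\tau,\Phi(s_j,\rho_j\tau)),\qquad|\tau-\tau^*|\le1.$$

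Every point within distance $\rho_j$ of some $x_j(\tau)$ is within distance $C\ell_j$ of $x^*$. By (6.1), for large $j$ the feasible points of this kind satisfy

$$\alpha(x)\le\rho_j/j.\tag{6.2}$$

Suppose that $\tau_j\to\tau$ and $(s_j',t_j')=(s_j,\rho_j\tau_j)+o(\rho_j)$. Since $\rho$ is Lipschitz, $\rho(s_j')=(1+o(1))\rho_j$. Hence $\Phi$ is differentiable at $(s_j',t_j')$ for large $j$. Since $\rho'(s_j')\to0$,

$$\nabla\Phi(s_j',t_j')\to(G'(s^*),\chi(\tau)).\tag{6.3}$$

The same holds along subsequences of the indices $j$.

Now assume that a set $M'\subset\Omega$ with the stated property exists. If $j_i\to\infty$ and $\tau_i\to\tau^*$, then (6.3) shows that $\nabla_\Omega f(x_{j_i}(\tau_i))\to0$. Lemma 3.1, (1.3), and (6.2) then give

$$\operatorname{dist}(x_{j_i}(\tau_i),M')\le\rho_{j_i}/j_i$$

for large $i$. It follows that there is a fixed $\tau\ne\tau^*$ with $\operatorname{dist}(x_j(\tau),M')\le\rho_j/j$ for all large $j$. Otherwise we could violate the last display with $\tau_i=\tau^*+1/i$.

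Choose $y_j\in M'$ within distance $2\rho_j/j$ of $x_j(\tau)$. Applying (1.3) to $\{y_j\}$ shows that $g_j=\nabla_\Omega^{\alpha(y_j)}f(y_j)$ tends to zero. By (3.1) and (6.2), the point $y_j+\alpha(y_j)g_j$ is within $o(\rho_j)$ of $x_j(\tau)$ and has the normal $a-g_j$. For large $j$ this normal is nonzero, so it is a positive multiple of $(\nabla\Phi,-1)$ at that point. Passing to the limit with (6.3), we obtain $\chi(\tau)=\chi(\tau^*)$. This contradicts $\tau\ne\tau^*$. □

By the remark after Theorem 3.3, the conclusion also holds for the active manifold $M$ of any frame, even though $M$ need not lie in $\Omega$.

Three choices of $\alpha$ are of interest. The choice $\alpha=0$ shows that finite identification can fail for a set of objectives of positive measure. Since $\|a\|<1$, we have $0\le f(x)-f(x^*)\le h(x)\le\|x-x^*\|$ for feasible $x$ near $x^*$. The choice $\alpha=\omega(f-f(x^*))$ therefore shows that the optimality gap in Theorem 4.4 cannot be replaced by any prescribed smaller order of the gap. Finally, with $\omega(t)=t^2$, the choice $\alpha(x)=\|x-x^*\|^2$ shows that Theorem 4.4 has no second order analogue. The minimizers in this example form a set of zero length, which the second order theory of singular sets discards, but Theorem 4.4 still applies to almost all of the corresponding objectives.
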